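\documentclass[]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\SUM}[1]{\ensuremath{#1}\texttt{-DFA-SUM}}
\newcommand{\CHECK}{\ensuremath{R}\texttt{-CHECK}}

\begin{document}
\title{A Randomised Subquadratic Upper Bound\\ for Sums of up to Ten DFAs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Equivalence of deterministic finite automata is decidable in almost linear time. Under the Strong Exponential Time Hypothesis (SETH), a single nondeterministic choice makes it quadratic. We show that this barrier disappears if the branches of the choice are counted. Over a fixed alphabet and prime field, a linear identity between $k$ automata with $n$ states can be tested in randomised time $O(n^{\omega(k-1)/(\omega+k-2)+\epsilon})$, where $k$ is fixed and $\omega\le 9/4$ is the exponent of matrix multiplication. This is subquadratic for $k\le 10$, and it is $O(n^{1.39})$ for $k=3$. Assuming SETH for randomised algorithms, we determine exactly which Boolean conditions on three automata can be checked in truly subquadratic time, and which in truly subcubic time.
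\end{abstract}

\section{Introduction}
Two deterministic finite automata (DFAs) with $n$ states can be compared by exploring the $n^2$ states of their product. For equivalence this is unnecessary: the algorithm of Hopcroft and Karp skips all pairs that follow from earlier ones, and runs in almost linear time \cite{HK,Tarjan}. For inclusion and disjointness there is no $O(n^{2-\epsilon})$ algorithm, unless the Strong Exponential Time Hypothesis (SETH) fails \cite{Wehar,OW}.

Groote and Martens \cite{GM} derive from this a quadratic lower bound for the simulation preorder. They extend it to simulation equivalence with just one nondeterministic choice. In their construction a state $s$ chooses between automata $A$ and $B$, and a state $t$ can only move to $B$. These states are equivalent exactly when $\Lang(A)\cup\Lang(B)=\Lang(B)$. The construction relies on one branch being able to hide behind the other.

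This leads us to ask whether the choice is still expensive when its branches are counted. Let $t$ move to a third automaton $C$, and require that every word has equally many accepting paths from $s$ and from $t$. This says that
\[
\Lang(A)\cup\Lang(B)=\Lang(C)\qquad\text{and}\qquad \Lang(A)\cap\Lang(B)=\emptyset .
\]
Under SETH each of these equations alone needs essentially quadratic time. Together they form a linear identity between three characteristic functions. Counting modulo two gives another such identity, which says that $\Lang(C)$ is the symmetric difference of $\Lang(A)$ and $\Lang(B)$.

Linear identities between $k$ DFAs are instances of the equivalence problem for weighted automata. The method of Sch\"utzenberger and Tzeng \cite{Sch,Tzeng} solves them in cubic time. The randomised method of Kiefer, Murawski, Ouaknine, Wachter and Worrell \cite{KMOWW} uses $O(n^2)$ arithmetic operations. We know of no better published bound for any $k\ge3$. For the disjoint union above, one can deduce an $O(n^{1.73})$ algorithm from a theorem of Kane and Tao \cite{KT}. They bound the number of solutions of $X\uplus Y=Z$ in a family of sets, and hence the number of reachable triples of states of minimal automata that satisfy the identity. That argument already fails for the symmetric difference.

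We show that a linear identity between $k$ DFAs can be tested in randomised time $O(n^{\gamma_k+\epsilon})$ for every $\epsilon>0$, where
\[
\gamma_k=\frac{\omega(k-1)}{\omega+k-2}
\]
and $\omega$ is the exponent of matrix multiplication. Note that $\gamma_2=1$. The recent bound $\omega\le9/4$ \cite{OpenAI} holds over every field \cite[Theorem 1.1]{ABZ}. It gives $\gamma_3\le18/13<1.39$, $\gamma_4\le27/17<1.59$, and $\gamma_k<2$ for $k\le10$. The earlier bound $\omega<2.372$ \cite{ADVXXZ} gives $\gamma_k<2$ for $k\le8$. Even schoolbook multiplication gives the exponents $3/2$ and $9/5$ for three and four automata. If $\omega=2$, then $\gamma_k<2$ for all $k$.

We apply this to arbitrary Boolean conditions on three DFAs. Under SETH for randomised algorithms, the conditions that can be checked in time $O(n^{2-\epsilon})$ are precisely those given by linear equations. A similar gap occurs one level higher. Finding a word that is accepted by all three automata needs essentially cubic time under this hypothesis \cite{Wehar}, but we can find a word that is accepted by all three or by none in time $O(n^{2.77})$.

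The main ingredient is a deterministic data structure for a stream of tuples of states. It retains a limited number of them, and rewrites each of the others, modulo those retained, as a sparse vector in a space of small dimension. That many sparse relations force a small dimension is the idea behind lower bounds for locally decodable codes \cite{KatzT,GKST}. Here the rewriting must be done quickly and online, because its outcome determines which tuples are explored next.

\section{Tuples of states reduce to few dimensions}\label{sec:stores}
In this section we define the problem and construct the data structure. The alphabet $\Sigma$, a prime $p$ and the number $k\ge2$ are fixed. Running times refer to a random access machine with words of $O(\log n)$ bits.

\begin{definition}
A DFA with outputs $A=(Q,\Sigma,\delta,o,q_0)$ consists of:
\begin{itemize}
\item a finite set of states $Q$ with an initial state $q_0\in Q$,
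\item a transition function $\delta:Q\times\Sigma\to Q$, extended to words as usual, and
\item an output function $o:Q\to\F_p$.
\end{itemize}
We write $A(w)=o(\delta(q_0,w))$. The problem \SUM{k} asks, for automata $A_1,\dots,A_k$ with at most $n$ states each, whether
\[
A_1(w)+\dots+A_k(w)=0\quad\text{for all }w\in\Sigma^* .
\]
\end{definition}

An ordinary DFA has output $1$ in its accepting states and $0$ elsewhere. The coefficients and the constant term of a linear identity can be absorbed in the outputs.

We take the state sets $Q_1,\dots,Q_k$ to be disjoint, and write $Q$ for their union. For $J\subseteq\{1,\dots,k\}$, a \emph{$J$-tuple} is a set consisting of one state from $Q_i$ for each $i\in J$. Let $\F$ be an extension field of $\F_p$, to be chosen later. A state $q$ has a unit vector $e_q\in\F^Q$, and a set $X$ of states has the vector $e_X=\sum_{q\in X}e_q$. Our algorithm explores the product automaton and tries to skip tuples whose vectors are spanned by those of earlier tuples.

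For example, let $p=2$ and $\Sigma=\F_2^2$, and take three shift registers of length $\ell$ that start at zero and output their oldest bit. On the letter $(a,a')$ they shift in $a$, $a'$ and $a+a'$, respectively. These are minimal automata with $n=2^\ell$ states, and their sum is zero. All $n^2$ triples $(x,y,x+y)$ are reachable, but their vectors span at most $3n$ dimensions.

To detect such redundancy, view an explored triple $\{q,u,v\}$ as an edge between $u$ and $v$ with label $q$. Modulo the explored triples, $e_u+e_v$ equals $-e_q$. We select some labels as \emph{seeds}. If an edge labelled $q$ closes a short cycle with edges labelled by seeds, then $e_q$ is congruent to a short signed sum of seeds. If $q$ labels many edges and we find no such cycle, we make $q$ a seed. This improves the connectivity of the graph so much that it cannot happen often. The next definition allows us to apply this idea recursively.

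\begin{definition}
Consider a set of items, each of which has a vector in $\F^Q$. A \emph{store} for these items is a deterministic data structure with a growing list of vectors, called \emph{seeds}, and two operations.
\begin{itemize}
\item A \emph{query} for an item leaves the store unchanged. It either fails, or returns an \emph{expression} for the vector of the item. This is a signed sum of $O(1)$ terms, each a seed or the vector of an item inserted earlier.
\item An \emph{insertion} takes a \emph{batch}, which is a multiset of items whose queries all fail at that moment. It may create seeds.
\end{itemize}
Initialisation must take time $O(n)$, a query $O(\log n)$, and an insertion amortised $O(\log n)$ per item.
\end{definition}

We want stores in which few queries can fail and few seeds are created. Fix an integer $\lambda\ge1$ and put $b=\lfloor(2n)^{1/\lambda}\rfloor+1$. Hidden constants may depend on $k$ and $\lambda$. The first store is a hierarchical clustering of the kind used for graph spanners \cite{BS}. What matters for us is the bound on the total size of the batches.

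\begin{lemma}\label{lem:edges}
Let $W$ be a set of at most $2n$ vertices, each $u\in W$ having a vector $f_u$. Let the items be the edges $(u,v)$ with $u\neq v$, with vectors $f_u-f_v$. There is a store without seeds with the following property. If the batches are $B_1,B_2,\dots$ and the multigraph $B_h$ has maximum degree at most $C_h$, where $C_h\ge1$, then
\[
\sum_h |B_h|/C_h\le 2nb\lambda .
\]
\end{lemma}
\begin{proof}
A walk from $u$ to $v$ along inserted edges, used in either direction, gives a telescoping sum for $f_u-f_v$. So it suffices to return walks of bounded length.

We maintain \emph{nodes} on levels $0,1,\dots$. The nodes on level $0$ are the vertices. Each node $z$ has a \emph{base} vertex, which on level $0$ is $z$ itself. It also has an initially empty set $N(z)$ of other nodes on its level. A node may receive a \emph{parent} and an \emph{owner}. Both lie on the next level and never change once assigned. With each member of $N(z)$, with the parent and with the owner, we record a walk from the base of $z$ to the base of that node. Following parents from a vertex $u$ gives nodes $u=z_0(u),\dots,z_{\ell(u)}(u)$, the last of which has no parent. It also gives walks from $u$ to their bases.

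To query an edge, name its ends $u,v$ such that $\ell(u)\le\ell(v)$, breaking ties by a fixed rule. Let $z=z_{\ell(u)}(u)$ and $z'=z_{\ell(u)}(v)$. If $z=z'$ or $z'\in N(z)$, the recorded walks connect $u$ to $v$. Otherwise the query fails. We then call $u$ the \emph{low end} and $(z,z')$ the \emph{request} of the edge.

To insert a batch, first compute all its requests, and then process them one by one. Skip $(z,z')$ if by now $z$ has a parent or $z'\in N(z)$. Otherwise add $z'$ to $N(z)$, with the walk that goes from the base of $z$ to $u$, over the new edge to $v$, and on to the base of $z'$. If this makes $|N(z)|=b$, then $z$ receives a parent as follows.
\begin{itemize}
\item If a member of $N(z)$ has an owner, this owner becomes the parent of $z$. The walk goes via the base of that member.
\item Otherwise we create a node on the next level with the same base as $z$. It becomes the parent of $z$, with the empty walk, and the owner of all members of $N(z)$, with the recorded walks reversed.
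\end{itemize}

Each node above level $0$ owns $b$ nodes, and no node has two owners. So level $i$ has at most $2n/b^i$ nodes, and level $\lambda$ is empty. Suppose that the walks from vertices to their nodes on level $i$ have length at most $L_i$. Then the walks from a node on level $i$ to the members of its set and to its owner have length at most $2L_i+1$. The walk to its parent has length at most $4L_i+2$. Hence we can take $L_0=0$ and $L_{i+1}=5L_i+2$, and all walks have length $O(5^\lambda)$. The time bounds follow by keeping each $N(z)$ in a search tree, which is scanned only once.

Finally, consider
\[
\varphi(u)=b\,\ell(u)+|N(z_{\ell(u)}(u))| .
\]
A node without a parent has $|N(z)|<b$. So $\varphi(u)$ never decreases, and $0\le\varphi(u)<b\lambda$. Let $u$ be the low end of an edge in $B_h$ with request $(z,z')$. After the insertion, $z$ has gained a parent or $N(z)$ has gained $z'$. In both cases $\varphi(u)$ has increased. As $B_h$ has at least $|B_h|/C_h$ distinct low ends, the bound follows.
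\end{proof}

For tuples we need a counterpart of the maximum degree. Let $r$ be an integer with $1\le r\le n$. Put $\theta_0=1$, and $\theta_d=r^{d-1}$ for $d\ge1$.

\begin{definition}
Let $|J|=j$ and $C\ge1$. A multiset of $J$-tuples is \emph{$C$-thin} if every set $Y$ of states with $1\le|Y|\le j$ is contained in at most $C\theta_{j-|Y|}$ of its members.
\end{definition}

\begin{lemma}\label{lem:tuples}
Let $|J|=j\ge2$. There is a store for $J$-tuples that creates $O(nb/r)$ seeds and has the following property. If the batches are $B_1,B_2,\dots$ and $B_h$ is $C_h$-thin, then
\[
\sum_h|B_h|/C_h=O(nb\,r^{j-2}).
\]
\end{lemma}
\begin{proof}
We use induction on $j$. For $J=\{i,i'\}$, a $C$-thin batch is a multigraph of maximum degree at most $C$. We apply Lemma~\ref{lem:edges} with $f_u=e_u$ for $u\in Q_i$ and $f_v=-e_v$ for $v\in Q_{i'}$.

Let $j\ge3$. For each $I\subset J$ with $2\le|I|\le j-1$ we use two separate stores $P_I$ and $T_I$ for $I$-tuples. Their seeds count as seeds of the new store. For each $i\in J$ we use a store $E_i$ from Lemma~\ref{lem:edges}, with $W=Q_i$ and $f_q=e_q$.

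\medskip\noindent\emph{The pool.}
Some inserted tuples are placed in a \emph{pool}. A nonempty set $Y$ is \emph{full} if it is contained in $\theta_{j-|Y|}$ pooled tuples. A tuple is only pooled if none of its subsets, itself included, is full. So the pool is always $1$-thin. In particular it contains at most $n\theta_{j-1}$ tuples.

Suppose that a set $Y$ with $|Y|\le j-2$ becomes full. Its \emph{petals} are the sets $X\setminus Y$ for the pooled tuples $X\supseteq Y$. They are $I$-tuples for a set $I$ of size $d=j-|Y|$, and there are $\theta_d$ of them. They form a $1$-thin family, because a set $Z$ inside a petal gives a set $Y\cup Z$ that lies in at most $\theta_{d-|Z|}$ pooled tuples. We immediately query all these petals in $P_I$.
\begin{itemize}
\item If all queries fail, we make $e_Y$ a seed and insert the petals into $P_I$ as one batch. We record this seed as the expression for $e_Y$.
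\item If the query for some $X\setminus Y$ succeeds, we substitute its answer in $e_Y=e_X-e_{X\setminus Y}$. Every item in $P_I$ has a vector $e_{X'}-e_{Y'}$, with $X'$ pooled and $e_{Y'}$ a seed. We substitute these differences too, and record the result.
\end{itemize}
If several sets become full at once, they are handled one after the other. Thus every full set of size at most $j-2$ has a recorded expression of $O(1)$ pooled tuples and seeds. No recorded expression is built from another one.

\medskip\noindent\emph{Queries.}
The query for $X$ fails if $X$ has no full subset. Otherwise choose a largest full $Y\subseteq X$ by a fixed rule. If $Y=X$, then $X$ is pooled and we return $e_X$. In the other two cases we form a \emph{residue}.
\begin{itemize}
\item If $X=Y\cup\{q\}$ with $q\in Q_i\setminus Y$, let $X'=Y\cup\{q'\}$ be the unique pooled tuple that contains $Y$. The residue is the edge $(q,q')$, with vector $e_X-e_{X'}$. It belongs to the store $E_i$.
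\item If $|Y|\le j-2$, the residue is the $I$-tuple $X\setminus Y$, with vector $e_X-e_Y$. It belongs to the store $T_I$.
\end{itemize}
We query the residue in its store, and fail if that query fails. The only items that we insert into $E_i$ and $T_I$ are residues of inserted tuples. By the formulas above, each of them has an expression of $O(1)$ inserted tuples and seeds, which we save when it is inserted. So a successful query for the residue yields an expression for $e_X$.

\medskip\noindent\emph{Insertions.}
At the start of an insertion we split the batch $B$. Let $B^0$ consist of the tuples without a full subset. Every other tuple has a residue whose query fails. We group these residues by their store, and insert each group as one batch. Then we go through $B^0$ and pool each tuple that still has no full subset.

We keep a search tree that maps each nonempty subset of a pooled tuple to the list of pooled tuples containing it. An inserted tuple causes $O(1)$ operations on this tree, at most one residue, and over its lifetime at most $2^j$ petals. The time bounds therefore follow by induction.

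\medskip\noindent\emph{The number of seeds.}
Each seed $e_Y$ created above comes with a $1$-thin batch of size $r^{d-1}$ for a store $P_I$ with $|I|=d$. By induction, the batches of $P_I$ have total size $O(nb\,r^{d-2})$. So there are $O(nb/r)$ such seeds. The auxiliary stores, of which there are $O(1)$, also create $O(nb/r)$ seeds.

\medskip\noindent\emph{The size of the batches.}
We bound the three kinds of contribution separately.

After the insertion of $B_h$, every tuple in $B_h^0$ contains a set that became full during this insertion. For a tuple that was pooled, this is the tuple itself. So $|B_h^0|/C_h$ is at most the sum of $\theta_{j-|Y|}$ over these sets $Y$. A set becomes full only once, and then lies in $\theta_{j-|Y|}$ pooled tuples. Hence
\[
\sum_h|B_h^0|/C_h\le\sum_{Y\text{ full}}\theta_{j-|Y|}\le 2^jn\theta_{j-1}=2^jn\,r^{j-2}.
\]

Next consider the residues that $B_h$ sends to $T_I$, where $|I|=d$. A set of size $z$, with $1\le z\le d$, lies in at most $C_h\theta_{j-z}\le C_hr^{j-d}\theta_{d-z}$ of them. So they form a $C_hr^{j-d}$-thin batch. By induction, their total contribution is $r^{j-d}\cdot O(nb\,r^{d-2})=O(nb\,r^{j-2})$.

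Finally consider the edges $(q,q')$ that $B_h$ sends to $E_i$. A state occurs as $q$ at most $C_h\theta_{j-1}$ times. It also occurs as $q'$ at most $C_h\theta_{j-1}$ times. Indeed, it lies in at most $\theta_{j-1}$ pooled tuples $X'$, and each set $X'\setminus\{q'\}$ lies in at most $C_h\theta_1=C_h$ members of $B_h$. So the maximum degree is at most $2C_hr^{j-2}$. By Lemma~\ref{lem:edges}, the total contribution is at most $4nb\lambda r^{j-2}$.
\end{proof}

\section{Sums of up to ten DFAs have subquadratic randomised complexity}
In this section we combine the store with linear algebra on the seeds. We need to test many sparse vectors for linear independence, at a constant number of field operations each. The next lemma does so by block elimination against random test vectors. Closely related techniques are used by Storjohann and Yang \cite{SY}.

Let $\omega$ be the exponent of matrix multiplication over $\F_p$, and fix a rational $\tau>\omega$, so that $\tau>2$. Matrices of order $m$ over $\F$ can be multiplied, and if nonsingular inverted, in $O(m^\tau)$ field operations \cite{BH}.

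\begin{lemma}\label{lem:filter}
Let $D$ be a power of two and let $S\subseteq\F$ be nonempty. There is an algorithm, using random elements of $S$, that receives $N$ vectors in $\F^D$ with $O(1)$ nonzero entries each, and accepts or rejects each vector before receiving the next. It uses $O(N+D^\tau)$ field operations, and the accepted vectors are linearly independent. For any fixed input sequence, the probability that it rejects some vector outside the span of those accepted earlier is at most $N/|S|$.
\end{lemma}
\begin{proof}
Choose columns $h_1,\dots,h_D\in S^D$ independently and uniformly, and let $H_i=(h_1\cdots h_i)$. Let $Y_i$ be the matrix whose rows are the first $i$ accepted vectors. We maintain that $Y_iH_i$ is invertible. For $i<D$, the vector
\[
g_{i+1}=h_{i+1}-H_i(Y_iH_i)^{-1}Y_ih_{i+1}
\]
is then the only one in $h_{i+1}+\operatorname{span}(h_1,\dots,h_i)$ that is annihilated by $Y_i$. When $i$ vectors have been accepted, we accept a row $y$ iff $yg_{i+1}\ne0$. In that case $Y_{i+1}(H_i\;g_{i+1})$ is block triangular and invertible, so $Y_{i+1}H_{i+1}$ is invertible. In particular the accepted vectors are independent. Once $i=D$, we reject all vectors.

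Suppose that $y$ is outside the row span of $Y_i$. Then
\[
yg_{i+1}=\bigl(y-yH_i(Y_iH_i)^{-1}Y_i\bigr)h_{i+1},
\]
and the row in brackets is nonzero. Up to the first wrong rejection, $i$ and $Y_i$ are determined by the input sequence. Conditioning on $H_i$ shows that the first wrong rejection occurs at any given position with probability at most $1/|S|$.

We compute the $g_i$ by a recursive procedure that is interleaved with the tests. It is called when $i$ vectors have been accepted, on a $D\times m$ matrix $G$ with $Y_iG=0$. The columns of $G$ equal $h_{i+1},\dots,h_{i+m}$ modulo the columns of $H_i$. The call returns when $m$ more vectors have been accepted. Initially $i=0$ and $G=H_D$.

If $m=1$, then $G=g_{i+1}$, and we test vectors until one is accepted. Otherwise split $G=(G_1\;G_2)$ into halves. Recurse on $G_1$, and let $Y'$ consist of the rows accepted during that call. The matrix $Y_{i+m/2}(H_i\;G_1)$ is invertible and block triangular, so its diagonal block $Y'G_1$ is invertible. Now recurse on
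\[
G_2-G_1(Y'G_1)^{-1}Y'G_2 ,
\]
which is annihilated by both $Y_i$ and $Y'$. Computing this matrix takes $O(Dm^{\tau-1})$ operations. For each power of two $m\le D$ there are at most $D/m$ calls. As $\tau>2$, the total is $O(D^\tau)$. Each test takes $O(1)$ operations.
\end{proof}

\begin{theorem}\label{thm:main}
For fixed $k\ge2$, $\Sigma$, $p$ and $\epsilon>0$, there is a randomised algorithm for \SUM{k} that runs in time $O(n^{\gamma_k+\epsilon})$, where $\gamma_k=\omega(k-1)/(\omega+k-2)$. If the identity holds, it always says so. Otherwise it returns a violating word with probability at least $1-1/n$.
\end{theorem}
\begin{proof}
Use the store of Lemma~\ref{lem:tuples} with $J=\{1,\dots,k\}$. Let $D=O(nb/r)$ be a power of two that bounds its number of seeds. Start with a queue that contains the tuple of initial states. While the queue is not empty, remove a tuple $X$ and do the following.
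\begin{enumerate}
\item If the outputs of the states in $X$ do not sum to zero, stop. Return the word that led to $X$, found by following back pointers.
\item Query $X$. If the query fails, insert the batch $\{X\}$ and \emph{keep} $X$.
\item Otherwise let $y\in\F^D$ list the coefficients of the seeds in the returned expression. Pass $y$ to the algorithm of Lemma~\ref{lem:filter}, and keep $X$ iff $y$ is accepted.
\item If $X$ is kept, add its successor under each letter to the queue.
\end{enumerate}
If the queue becomes empty, report that the identity holds.

A batch of one tuple is $1$-thin. So step 2 keeps $O(nb\,r^{k-2})$ tuples, and step 3 keeps at most $D$. Whatever the random choices are, at most $N=O(nb\,r^{k-2})$ tuples are processed. Let $\kappa=\lceil\log_2(nN)\rceil$ and $\F=\F_{p^\kappa}$. Let $S$ consist of the $2^\kappa$ elements with coordinates $0$ and $1$ in a polynomial basis. The field can be constructed \cite{Shoup}, and each field operation performed, in time $(\log n)^{O(1)}$. So the running time is
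\[
\bigl(nb\,r^{k-2}+(nb/r)^\tau\bigr)(\log n)^{O(1)} .
\]
For $r=\lceil n^{(\tau-1)/(\tau+k-2)}\rceil$, both terms in brackets are $O(b^\tau n^{\tau(k-1)/(\tau+k-2)})$. Taking $\tau$ close to $\omega$ and $\lambda$ large gives the claimed bound.

A returned word always violates the identity. For the converse, consider the \emph{ideal} run, in which step 3 accepts $y$ iff it is outside the span of the vectors accepted earlier. The store is deterministic, so this run produces a fixed sequence of vectors $y$. By Lemma~\ref{lem:filter}, the actual run coincides with it with probability at least $1-1/n$. It remains to show that the identity holds if the ideal run empties the queue.

Let $U\subseteq\F^Q$ be spanned by the vectors of all kept tuples. Let $\sigma:\F^D\to\F^Q$ be the linear map that sends the $i$-th unit vector to the $i$-th seed, or to zero if there is no such seed. All inserted tuples are kept, so $e_X-\sigma(y)\in U$ in every execution of step 3. If $y$ is accepted, then $e_X\in U$, and hence $\sigma(y)\in U$. If $y$ is rejected, it is a combination of accepted vectors. Then again $\sigma(y)\in U$, and hence $e_X\in U$.

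Thus $U$ contains the vector of every processed tuple. This includes the initial tuple and all successors of kept tuples. So $U$ is closed under the linear maps $e_q\mapsto e_{\delta(q,a)}$ for $a\in\Sigma$, and it contains the vector of every reachable tuple. By step 1, the linear form $e_q\mapsto o(q)$ vanishes on $U$. Therefore the identity holds.
\end{proof}

With $\omega\le9/4$ we have $\gamma_k\le9(k-1)/(4k+1)$, which is below $2$ for $k\le10$. This answers the question about counting the branches of a choice.

\begin{corollary}
Fix $k$, the alphabet and $\epsilon>0$. Let $A_1,\dots,A_k$ be DFAs with at most $n$ states each, and let $1\le j<k$. Add a state $s$ with $a$-transitions to the initial states of $A_1,\dots,A_j$, and a state $t$ with $a$-transitions to those of $A_{j+1},\dots,A_k$, neither of them accepting. In randomised time $O(n^{\gamma_k+\epsilon})$ one can decide whether every word has equally many accepting paths from $s$ and from $t$.
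\end{corollary}
\begin{proof}
Take a prime $p>k$. Give output $1$ to the accepting states of the first $j$ automata, output $-1$ to those of the others, and output $0$ to all remaining states. The two numbers of paths differ by less than $p$, so they are equal iff they are equal modulo $p$.
\end{proof}

\section{SETH implies that nonlinear conditions on three DFAs are at least quadratic}
In this section we show that, for three automata, linear equations are the only way to get below quadratic time. We assume that $|\Sigma|\ge2$. By \emph{randomised SETH} we mean that there is no $c<1$ such that, for every $\ell$, satisfiability of $\ell$-CNF formulas with $v$ variables has a bounded-error algorithm with running time $O(2^{cv})$. We use the following known result. Its reduction is deterministic, so it also applies to randomised algorithms.

\begin{theorem}[\cite{Wehar,OW}; see also \cite{DDFMW}]\label{thm:wehar}
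Under randomised SETH, for fixed $k\ge2$ and $\epsilon>0$, no bounded-error algorithm decides in time $O(n^{k-\epsilon})$ whether $k$ DFAs with at most $n$ states over a binary alphabet accept a common word.
\end{theorem}

\begin{definition}
For $R\subseteq\{0,1\}^3$, the problem \CHECK{} asks, for DFAs $A_1,A_2,A_3$ with at most $n$ states each, whether $(A_1(w),A_2(w),A_3(w))\in R$ for all words $w$. We call $R$
\begin{itemize}
\item \emph{elementary} if it is defined by a conjunction of conditions of the forms $x_i=0$, $x_i=1$, $x_i=x_j$ and $x_i=1-x_j$, and
\item \emph{additive} if, after negating some coordinates, it is defined by $x_1+x_2+x_3\equiv0\pmod2$ or by $x_1+x_2+x_3=1$.
\end{itemize}
\end{definition}

Negating a coordinate amounts to complementing an automaton, so it does not affect the complexity. The two additive relations correspond to symmetric difference and disjoint union.

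The combinatorial part of our classification is known from the sparsification of Boolean constraints. Both the closure property in the next lemma and the lowering of the degree in the proof of Theorem~\ref{thm:class} come from that area \cite{CJP,LW}. We include the short arguments.

\begin{lemma}\label{lem:closed}
If $R$ is neither elementary nor additive, there are $x,y,z\in R$ such that the integer vector $x-y+z$ lies in $\{0,1\}^3\setminus R$.
\end{lemma}
\begin{proof}
Assume that there are no such $x,y,z$. First suppose that two members of $R$ differ only in coordinate $i$. Given $z\in R$, name these two members $x,y$ such that $y_i=z_i$. Then $x-y+z$ is $z$ with coordinate $i$ negated. So $R$ does not depend on coordinate $i$, and is given by a binary relation. This relation does not have exactly three elements, since any corner of a square is of the form $x-y+z$ for the other three. All other binary relations are elementary.

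Now suppose that any two members of $R$ differ in at least two coordinates. If $|R|\le2$, then $R$ is elementary. Otherwise no two members differ in all coordinates, as a third member would be at distance one from one of them. So $R$ consists of three or four triples of the same parity, and is additive.
\end{proof}

Below, $\alpha$ is the inverse Ackermann function.

\begin{theorem}\label{thm:class}
Fix $R\subseteq\{0,1\}^3$, an alphabet with at least two letters, and $\epsilon>0$. The following bounds hold for bounded-error algorithms for \CHECK. The upper bounds are unconditional, and the lower bounds assume randomised SETH.
\begin{center}
\begin{tabular}{lll}
The relation $R$ & Solvable in & Not solvable in\\ \hline
is elementary & $O(n\,\alpha(n))$ & \\
is additive & $O(n^{18/13+\epsilon})$ & \\
excludes just one triple & $O(n^3)$ & $O(n^{3-\epsilon})$\\
excludes just a triple and its negation & $O(n^{36/13+\epsilon})$ & $O(n^{2-\epsilon})$\\
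is any other relation & $O(n^2\alpha(n))$ & $O(n^{2-\epsilon})$
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
We start with the upper bounds. Elementary conditions are checked by reachability and by the algorithm of Hopcroft and Karp. Additive conditions are instances of \SUM{3} with $p=2$ or $p=3$, because three bits sum to $1$ iff they do so modulo $3$. Theorem~\ref{thm:main} applies, with $\gamma_3\le18/13$. The cubic bound follows from the product construction.

In the fourth case we may assume that $000$ and $111$ are the excluded triples. Then $x\in R$ iff the following expression, whose value is $0$ or $1$, vanishes:
\begin{multline*}
x_1x_2x_3+(1-x_1)(1-x_2)(1-x_3)\\
=(1-x_1+x_1x_2)+(x_2x_3-x_2)+(x_3x_1-x_3).
\end{multline*}
Each summand on the right is the output of a product of two of the automata. So we have an instance of \SUM{3} over $\F_2$ with at most $n^2$ states per automaton, and Theorem~\ref{thm:main} applies again.

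In the last case, every excluded triple $y$ is at distance one or two from another excluded triple $y'$. It suffices to check for each such pair that neither triple occurs. At distance one, this is a reachability question in the product of two automata. At distance two, we may assume that $y=111$ and $y'=100$. Neither occurs iff
\[
\Lang(A_1)\cap\Lang(A_2)=\Lang(A_1)\setminus\Lang(A_3).
\]
This is an equivalence of two DFAs with at most $n^2$ states.

The cubic lower bound is Theorem~\ref{thm:wehar} for $k=3$. For the quadratic lower bounds, note that a relation with six triples is neither elementary nor additive. So in both remaining cases Lemma~\ref{lem:closed} provides $x,y,z$. For each $i$ we have $x_i=y_i$ or $z_i=y_i$, since otherwise $x_i-y_i+z_i$ is $-1$ or $2$. Given DFAs $A$ and $B$, consider the triple
\[
y+A(w)\,(x-y)+B(w)\,(z-y).
\]
Each coordinate is one of the functions $0$, $1$, $A(w)$, $1-A(w)$, $B(w)$ and $1-B(w)$. So it is computed by a DFA with at most $n$ states. The triple is $x-y+z\notin R$ if both $A$ and $B$ accept $w$, and otherwise it is one of $x,y,z\in R$. Hence \CHECK{} decides whether $A$ and $B$ accept a common word, and Theorem~\ref{thm:wehar} applies with $k=2$.
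\end{proof}

Under randomised SETH, this settles which conditions on three automata are truly subquadratic and which are truly subcubic. It does not settle the exact exponents in the second and fourth rows, and we have no superlinear lower bound for \SUM{3}. We also do not know whether Theorem~\ref{thm:main} can be derandomised, or whether \SUM{k} is subquadratic for $k\ge11$ without further progress on matrix multiplication.

\end{document}
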